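# Direct Search for Nonlinearly Constrained Optimization Using Frames That Are Bent but Not Aligned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frame based filter methods align their search directions with estimates of the constraint gradients, and then bend each direction along an arc until the constraint violation is acceptable. We ask whether bending can do the whole job. The frame is fixed in advance and consists of finitely many arms, each a simplicial cone within which a direction may be bent. For $0\le\ell<n$, it is called $\ell$-universal if the feasible parts of its arms generate every cone in $R^n$ defined by $\ell$ independent linear inequalities. Arms with fewer than $\ell$ bending parameters cannot achieve this, and it is shown that $(\ell+1)(n-\ell)+1$ arms with $\ell$ parameters can. For one constraint the least number of arcs is exactly $2n-1$. For each fixed $\ell$ the least number of arms is $(\ell+1)n-o(n)$; this lower bound is proved using Euler classes in Morava $E$-theory. A filter algorithm with an $\ell$-universal frame needs no gradient estimates. For continuously differentiable constraints, a feasible cluster point of its envelope filtered centres is a Fritz John point, provided the objective is strictly differentiable there and at most $\ell$ constraints are active.

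**Keywords:** derivative free optimization, positive basis, bent frame, filter, Grassmannian

## 1. Introduction

An unconstrained direct search method can choose its directions before it sees the problem. Any positive basis will do, and the smallest has $n+1$ members (Davis, 1954). With constraints the directions must generate an unknown tangent cone, and no fixed finite set generates all such cones.

One response is to construct the directions from the constraint normals. Yu and Li (1981) and Lucidi et al. (2002) do this, and restore feasibility by correction steps or projected arcs. More recently, Greenstein and Hallak (2026) build finite direction sets from the inner normal of a convex region, and Larson et al. (2026) compute steps from linear models of the constraints. A second response, that of Audet and Dennis (2006), avoids normals by using directions which become dense in the unit sphere.

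Dennis, Price and Coope (2004) divide the first response into two stages. A positive basis is *aligned* with estimates of the constraint gradients. Each member $v_j$ is then *bent*, that is, replaced by $(1-\alpha)v_j+\alpha w$, where $w$ points into the feasible region and $\alpha$ is nearly as small as the constraint violation permits. Once the arc from $v_j$ to $w$ is given, bending uses only values of the violation. It nevertheless locates the boundary of the feasible region along that arc. This suggests a question. Can the arcs be fixed once and for all, so that alignment is unnecessary, and if so how many are needed?

We answer this for arcs, and study it for arms with several bending parameters. When $\ell<n$ constraints may be active, $\ell$ parameters are required. Let $N(n,\ell)$ be the least number of arms with $\ell$ parameters which suffices (Definition 1.1). Davis's result is $N(n,0)=n+1$. We prove that

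$$N(n,\ell)\le(\ell+1)(n-\ell)+1,\qquad N(n,1)=2n-1,\qquad \lim_{n\to\infty}\frac{N(n,\ell)}{n}=\ell+1 \tag{1}$$

where $\ell$ is fixed in the limit.

We have not found this question in the literature, but two known constructions give upper bounds. By Carathéodory's theorem one may use all $\binom{n+1}{\ell+1}$ cones generated by $\ell+1$ members of a minimal positive basis. Alternatively, there are $r(n-r)+1$ subspaces of dimension $r$ such that each linear map of rank $r$ is injective on one of them, and this number is optimal over algebraically closed fields. Such families are called lossless rank condensers; see Gabizon and Raz (2008), Forbes and Guruswami (2015) and, for $r=2$, Fancsali and Sziklai (2014). Taking $r=\ell+1$ and cutting each subspace into $\ell+2$ cones gives about $(\ell+2)(\ell+1)n$ arms, or $6n-9$ arcs. The first bound in (1) removes the factor $\ell+2$. The lower bound in (1) cannot be borrowed from the algebraically closed case, because it needs *real* solutions of determinantal equations. Our argument also shows that a real rank condenser of fixed rank $r$ needs $rn-o(n)$ subspaces.

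The problem considered is

$$\min_{x\in R^n} f(x)\quad\text{subject to}\quad c_i(x)\le0,\quad i=1,\dots,q. \tag{2}$$

Here $f$ takes values in $R\cup\{+\infty\}$ and each $c_i$ is continuously differentiable. No gradient is evaluated or estimated.

### 1.1. Filters and arms

We use the filters of Fletcher and Leyffer (2002) in the form given by Dennis et al. (2004). Let $h(x)=\|[c(x)]_+\|_2$. One point *dominates* another if it is no worse in both $f$ and $h$, and better in at least one. A *filter* is a finite set in which no point dominates another. Given $\epsilon,\tau>0$, a point $x$ is *envelope filtered* if some filter point $y$ has $f(y)\le f(x)+\epsilon$ and either

* $x$ and $y$ are both feasible, or
* $x$ is infeasible and $h(y)<h(x)+\tau$.

An *arm with $r$ parameters* is the cone generated by $r+1$ linearly independent vectors. Its *base* is the convex hull of these vectors. An arm with no parameters is a ray, and an arm with one parameter is called an *arc*. A *flexible frame* is a finite list of arms.

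**Definition 1.1.** Let $0\le\ell<n$. The flexible frame $C_1,\dots,C_N$ is *$\ell$-universal* if, for every $\ell\times n$ matrix $A$ of rank $\ell$, the sets $C_j\cap T(A)$ together generate the cone $T(A)=\{v:Av\le0\}$. The least $N$ for which such a frame exists, with $\ell$ parameters in each arm, is $N(n,\ell)$.

The 0-universal frames of rays are the positive spanning sets. Throughout we write $m=\ell+1$.

## 2. The algorithm

The algorithm is that of Dennis et al. (2004), simplified, with a fixed flexible frame in place of the aligned positive basis.

**The algorithm**

1. Choose a flexible frame and a point $x^{(0)}$ with $f(x^{(0)})$ finite. Let the filter be $\{x^{(0)}\}$, and set $k=1$. Choose positive sequences with $\delta^{(k)}\to0$, $\epsilon^{(k)}/\delta^{(k)}\to0$ and $\tau^{(k)}/\delta^{(k)}\to0$.
2. Choose any filter point $x_c$ as the centre.
3. In the base of each arm, examine the points $b$ whose barycentric coordinates are multiples of $1/k$. Call $b$ *admissible* if
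$$h(x_c+\delta^{(k)}b)\le[h(x_c)-\tau^{(k)}]_+. \tag{3}$$
For each arm, place the vertices of the convex hull of its admissible points in a set $\mathcal B$.
4. If some point $x_c+\delta^{(k)}b$ with $b\in\mathcal B$ is not envelope filtered for $\epsilon^{(k)}$ and $\tau^{(k)}$, add one such point to the filter, delete the points it dominates, and go to Step 2.
5. Set $z^{(k)}=x_c$, increment $k$, and go to Step 2.

The $z^{(k)}$ are the *envelope filtered centres*. On an arc, Step 3 bends each end towards the other until (3) first holds, and so contributes at most two members to $\mathcal B$. With $2n-1$ arcs, Step 4 evaluates $f$ at no more than $4n-2$ points. There is no working set of constraints. The price is paid in evaluations of $h$, which we do not try to economize.

Section 3 characterizes universal frames and constructs them. Section 4 gives the lower bounds. Section 5 shows that universality is exactly what the algorithm needs, and Section 6 lists what remains open.

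## 3. Tangent cones and universal frames

### 3.1. A covering property

The objective gradient and the constraint normals can be treated alike, as the rows of a single matrix.

**Theorem 3.1.** *A flexible frame $C_1,\dots,C_N$ is $\ell$-universal if and only if*

$$MC_1\cup\dots\cup MC_N=R^m\quad\text{for every } m\times n \text{ matrix } M \text{ of rank } m. \tag{4}$$

**Proof:** The sets $C_j\cap T(A)$ generate a polyhedral cone. By separation, this cone differs from $T(A)$ exactly when some $g$ satisfies $g^Tu\ge0$ on every $C_j\cap T(A)$ and $g^Tv<0$ for some $v\in T(A)$.

Suppose (4) holds and such $g$ and $v$ exist. Choose $M$ of rank $m$ whose row space contains $g^T$ and the rows of $A$. Some arm contains a vector $u$ with $Mu=Mv$. Then $Au\le0$ and $g^Tu<0$, a contradiction.

Conversely, suppose the union in (4) is not $R^m$. It is a closed cone, so some full dimensional simplicial cone meets it only at the origin. After premultiplying $M$ by an invertible matrix, this simplicial cone is the non-positive orthant. Let $A$ be the first $\ell$ rows of $M$ and $g^T$ the last. Then $g^Tu\ge0$ on each $C_j\cap T(A)$, whereas some $v$ has $Av=0$ and $g^Tv<0$. □

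Finitely many cones of dimension less than $m$ cannot cover $R^m$. Hence arms with fewer than $\ell$ parameters never form an $\ell$-universal frame. In particular, for $n\ge3$, bending along fixed arcs cannot replace alignment when two constraints are active. Arcs with a fixed common end $w$ fail even for one constraint when $n\ge3$, since one may choose $M$ with $Mw=0$.

### 3.2. A sign condition

For an $m\times n$ matrix $M$ and an $n\times m$ matrix $U$, let $A$ be the first $\ell$ rows of $M$ and $U'$ the first $\ell$ columns of $U$. Define

$$\psi(M,U)=\det(AU')\det(MU),$$

where an empty determinant is 1. If $MU$ is invertible and $MU\lambda=e_m$, then Cramer's rule gives

$$\lambda_m=\det(AU')/\det(MU). \tag{5}$$

Thus $\lambda_m$ has the sign of $\psi(M,U)$.

**Theorem 3.2.** *If $N(n,\ell)\le N$, then there are $n\times m$ matrices $U_1,\dots,U_N$ such that*

$$\max_j\psi(M,U_j)>0 \tag{6}$$

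*for every $M$ of rank $m$. Conversely, if (6) holds for every $M$ with orthonormal rows, then $N(n,\ell)\le N$.*

**Proof:** Take an $\ell$-universal frame of $N$ arms with $\ell$ parameters, repeating arms if necessary. Each arm is pointed. Hence its span has a basis, forming the columns of $U_j$, such that every non-zero member $U_j\lambda$ of $C_j$ has $\lambda_m>0$. Fix $M$ of rank $m$. The cones $MC_j$ with $MU_j$ singular are nowhere dense, and the others are closed. By (4) the others cover $R^m$. One of them contains $e_m$, and (5) gives (6).

For the converse, the matrices $M$ with orthonormal rows form a compact set, on which the left side of (6) has a positive minimum $\mu$. The vectors $(MU_j)^{-1}e_m$, taken over all such $M$ and all $j$ with $\psi(M,U_j)\ge\mu$, form a compact subset of $\{\lambda:\lambda_m>0\}$. They therefore lie in one full dimensional simplicial cone $\Gamma\subset R^m$. Use the arms $U_j\Gamma$, omitting any $U_j$ of rank less than $m$, for which $\psi$ vanishes identically.

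For each $M$ with orthonormal rows, some arm now contains a solution of $Mu=e_m$. Given any $M$ of rank $m$ and any $y\ne0$, there is an invertible $Q$ such that $QM$ has orthonormal rows and $Qy$ is a positive multiple of $e_m$. Hence (4) holds. □

### 3.3. Constructing universal frames

A minimal positive basis is obtained by taking $n+1$ points on the moment curve with alternating signs. We imitate this with a curve of matrices. Let

$$d=(\ell+1)(n-\ell)-1=\ell(n-\ell)+(n-\ell-1).$$

This is the dimension of the variety of flags consisting of an $\ell$-dimensional subspace inside an $m$-dimensional subspace of $n$-space.

The degree of $\psi$ along the curve will generally be much larger than $d$, so its zeros must be limited locally. The next theorem does this. The codimension estimate in its proof is a case of the relation between jets and singularities found by Mustaţă (2002); we give a direct argument.

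**Theorem 3.3.** *For almost all real $n\times m$ matrices $V_0,\dots,V_d$, the curve $U(t)=\sum_rV_rt^r$ has the following property. There is no $M$ of rank $m$ for which $t^{d+1}$ divides $\psi(M,U(t))$.*

**Proof:** We work over the complex numbers. For an $m\times m$ matrix $Z=(z_{ik})$, let $\varphi(Z)$ be $\det Z$ times the leading $\ell\times\ell$ minor of $Z$. Then $\psi(M,U)=\varphi(MU)$.

Replace each $z_{ik}$ by $s^{i\cdot k}z_{ik}$ in $\varphi$, and divide by the lowest power of $s$ that occurs. Call the result $\varphi_s$. By the rearrangement inequality, the antidiagonal term of each determinant is the only term with the lowest power of $s$. Hence

$$\varphi_0(Z)=\pm\prod_{i+k=\ell+1}z_{ik}\prod_{i+k=\ell+2}z_{ik},$$

which is a product of *distinct* entries.

Let $\mathcal Z_s$ be the set of tuples $(Z_0,\dots,Z_d)$ for which $t^{d+1}$ divides $\varphi_s(\sum_rZ_rt^r)$. It is an algebraic cone. The order of vanishing of a product is the sum of the orders of its factors, so $\mathcal Z_0$ is a finite union of coordinate subspaces of codimension $d+1$. Some linear subspace of dimension $d+1$ therefore meets $\mathcal Z_0$ only at the origin. By compactness of its unit sphere, it also meets $\mathcal Z_s$ only at the origin for small $s\ne0$. Such a $\mathcal Z_s$ has codimension at least $d+1$. So has $\mathcal Z_1$, which differs from it by a scaling of coordinates.

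Fix $M$ of rank $m$. The linear map $(V_r)\mapsto(MV_r)$ is onto. Thus the tuples $(V_r)$ for which $t^{d+1}$ divides $\psi(M,U(t))$ form an algebraic set of codimension at least $d+1$. This set depends only on the flag formed by the row spaces of $A$ and $M$, because a change of basis preserving the flag multiplies $\psi$ by a non-zero constant.

The flags form a variety of dimension $d$. The union of these sets therefore lies in a proper algebraic subset, whose real points have measure zero. □

**Theorem 3.4.** *For $0\le\ell<n$, $\;N(n,\ell)\le(\ell+1)(n-\ell)+1$.*

**Proof:** Take $U(t)$ from Theorem 3.3. For $s>0$ and $j=0,\dots,d+1$, let $U_j$ be $U(js)$ with its last column multiplied by $(-1)^j$. We show that these $d+2$ matrices satisfy the converse hypothesis of Theorem 3.2 when $s$ is small.

Otherwise there are a sequence $s\to0$ and matrices $M_s\to M$, all with orthonormal rows, such that the polynomials $p_s(t)=\psi(M_s,U(t))$ satisfy

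$$(-1)^jp_s(js)\le0,\qquad j=0,\dots,d+1.$$

The explicit formula for divided differences then gives

$$(-1)^{i+r}\,p_s[is,(i+1)s,\dots,(i+r)s]\le0$$

for $i=0,1$ and $0\le r\le d$. For fixed $r$, both divided differences converge to the coefficient of $t^r$ in $\psi(M,U(t))$. The two inequalities force this coefficient to be zero. Hence $t^{d+1}$ divides $\psi(M,U(t))$, contrary to Theorem 3.3. □

## 4. Lower bounds on the number of arms

The constraints can be placed so that many arms are of no use, and the remaining arms must still positively span the null space of $A$.

**Theorem 4.1.** *Suppose that for any $K$ real $n\times\ell$ matrices $Y_1,\dots,Y_K$ there is a real $\ell\times n$ matrix $A$ of rank $\ell$ with $\det(AY_j)=0$ for all $j$. Then $N(n,\ell)\ge K+n-\ell+1$.*

**Proof:** Otherwise Theorem 3.2 supplies $K+n-\ell$ matrices satisfying (6). Choose $A$ with $\det(AU_j')=0$ for $j\le K$. Let $M$ consist of $A$ and a last row $g^T$, where $Ag=0$. The first $K$ values $\psi(M,U_j)$ are zero. The remaining $n-\ell$ values are linear forms in $g$, which ranges over a space of dimension $n-\ell$. Some $g\ne0$ makes all of them non-positive, contradicting (6). □

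### 4.1. Exact values

**Corollary 4.1.** *The bound of Theorem 3.4 is exact when $\ell$ is $0$, $1$, $n-2$ or $n-1$. It is also exact when $\ell=2$ and $n-1$ is a power of two. In particular $N(n,1)=2n-1$ for all $n\ge2$.*

**Proof:** For $\ell=0$ take $K=0$ in Theorem 4.1. For $\ell=1$ take $K=n-1$, since any $n-1$ vectors have a common non-zero normal.

For $\ell=2$, the equations $\det(AY_j)=0$ are hyperplane sections of the Grassmannian of planes. This variety has dimension $2n-4$. Its degree is the Catalan number $\frac1{n-1}\binom{2n-4}{n-2}$, which is odd when $n-1$ is a power of two. Non-real solutions occur in conjugate pairs, so $2n-4$ generic real hyperplane sections have a common real point. By compactness the same holds without genericity. Taking $K=2n-4$ gives $N(n,2)\ge3n-5$.

For the other cases, note that a full dimensional cone $MC_j$ lies, apart from the origin, in an open half-space. At least $m+1$ such cones are therefore needed in (4). This settles $\ell=n-1$. If $\ell=n-2$ the arms span hyperplanes, and any $n-1$ of these hyperplanes share a line. Choosing $M$ with this line as its kernel shows that at least $(n-1)+n$ arms are needed. □

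### 4.2. Any fixed number of constraints

We now fix $\ell\ge1$ and show that Theorem 4.1 applies with $K=\ell n-o(n)$. The usual argument with powers of the first Stiefel–Whitney class cannot reach $K=2n$, whatever the value of $\ell$. A finer cohomology theory is needed.

The use of complex oriented Euler classes for such problems comes from work on immersions of projective spaces (Astey, 1980; Davis, 1984), which covers the case $\ell=2$. Level structures were used to study the cohomology rings below by Greenlees and Strickland (1999).

Let $G=(Z/2)^\ell$, and let $L_i$ be the complex line on which $G$ acts by its $i$th sign character. Let $\kappa$ be the algebraic closure of the field with two elements. Let $W$ be its ring of Witt vectors, a complete discrete valuation ring with uniformizer 2 and valuation $\nu$. Let $E$ be Morava $E$-theory of height $\ell$ over $\kappa$. We use the following published facts.

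**E1:** $E$ is a 2-periodic complex oriented multiplicative cohomology theory, with coefficients $\Lambda=W[[u_1,\dots,u_{\ell-1}]]$ in even degrees and zero in odd degrees. Complex vector bundles have Euler classes in $E^0$ and Gysin sequences. Euler classes multiply under direct sums. For line bundles, $e(L\otimes L')=F(e(L),e(L'))$, where $F$ is a formal group law over $\Lambda$.

**E2:** $E^1(BG)=0$. The ring $S=E^0(BG)$ is a finite free $\Lambda$-module, and $S[1/2]$ is étale over $\Lambda[1/2]$ (Hopkins et al., 2000, Sections 5 and 6).

**E3:** $S$ has a quotient $D$, the ring of level structures, which is finite and free over $\Lambda$. It is a complete regular local ring with residue field $\kappa$. The images of the classes $\xi_i=e(L_i)$, $i=1,\dots,\ell$, form a regular system of parameters (Drinfeld, 1974, Proposition 4.3; see also Strickland, 1997).

Write $\mathfrak m$ for the maximal ideal of $D$, and $\operatorname{ord}$ for the $\mathfrak m$-adic order. The first step is algebraic. It depends on the fact that $2\ne0$ in $D$, although the residue field has characteristic two.

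**Theorem 4.2.** *Let $\theta\in D$ be non-zero, let $\eta\equiv\xi_1+\dots+\xi_\ell\pmod{\mathfrak m^2}$, and let $p\ge2$ be an integer. Put $a=p2^e$ and $J=\ell(p-1)2^e$. Then for all sufficiently large $e$,*

$$\theta\eta^J\notin(\xi_1^a,\dots,\xi_\ell^a)D.$$

**Proof:** The associated graded ring of $D$ is $\kappa[X_1,\dots,X_\ell]$. The quotient $\bar D=D/(\xi_1^a,\dots,\xi_\ell^a)$ has length $a^\ell$, so its associated graded ring is $\kappa[X]/(X_1^a,\dots,X_\ell^a)$. A basis of the latter consists of the monomials $X^\alpha$ with $\alpha\in\mathcal A=\{0,\dots,a-1\}^\ell$.

Since $D$ is complete, $\eta=Y(\xi)$ for a power series $Y$ over $W$ which equals $X_1+\dots+X_\ell$ plus terms of higher degree. Write $Y^J=\sum_\alpha\gamma_\alpha X^\alpha$. Applying $X_i\,\partial/\partial X_i$ shows that $J$, and hence $2^e$, divides $\alpha_i\gamma_\alpha$ for every $i$ and $\alpha$.

The coefficients with $|\alpha|=J$ are multinomial coefficients. Let $\nu^*$ be the valuation of the one with every $\alpha_i=(p-1)2^e$. By Legendre's formula $\nu^*$ depends only on binary digit sums, and so is independent of $e$. Take $e$ so large that

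$$\beta=2^{e-\nu^*}>\operatorname{ord}\theta+\nu^*\operatorname{ord}2. \tag{7}$$

Then $\beta$ divides $a$ and $J$. It also divides every component of each $\alpha$ for which $\nu(\gamma_\alpha)\le\nu^*$.

Let $\nu_0\le\nu^*$ be the least value of $\nu(\gamma_\alpha)$ over $\alpha\in\mathcal A$ with $|\alpha|=J$. Let $P$ be the sum of the terms $2^{-\nu_0}\gamma_\alpha X^\alpha$ for which this least value is attained.

Every other term $\gamma_\alpha\xi^\alpha$ with $\alpha\in\mathcal A$ has order greater than $J+\nu_0\operatorname{ord}2$. This is clear if $|\alpha|=J$ or $\nu(\gamma_\alpha)\ge\nu_0$. In the remaining case $\beta$ divides $|\alpha|$, so $|\alpha|\ge J+\beta$, and (7) applies. Thus in $\bar D$ the element $\theta\eta^J$ equals $\theta2^{\nu_0}P(\xi)$ plus terms of order greater than $J+\operatorname{ord}(\theta2^{\nu_0})$.

Let $Q\ne0$ be the initial form of $\theta2^{\nu_0}$, and let $\bar P\ne0$ be the reduction of $P$ modulo 2. By (7), $Q$ has degree less than $\beta$. All exponents in $\bar P$ are multiples of $\beta$ not exceeding $a-\beta$. Products of a monomial of $Q$ with a monomial of $\bar P$ are therefore distinct, and their exponents lie in $\mathcal A$. Hence $Q\bar P$ is non-zero in the graded ring of $\bar D$, and so $\theta\eta^J\ne0$ in $\bar D$. □

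The second step connects this ideal with topology. Let $\Sigma_i$ be the unit sphere in $L_i^{\oplus a}$, and put

$$\mathcal X_j=EG\times_G(\Sigma_1\times\dots\times\Sigma_j),\qquad H_j=E^0(\mathcal X_j)\oplus E^1(\mathcal X_j).$$

Then $H_0=S$. Let $\rho_j:S\to H_j$ be the pullback.

**Theorem 4.3.** *There is an element $\theta_0\in S$, independent of $a$ and with non-zero image in $D$, such that $\rho_\ell(z)=0$ implies $\theta_0z\in(\xi_1^a,\dots,\xi_\ell^a)S$.*

**Proof:** By E2, tensoring $S$ with the fraction field of $\Lambda$ gives a finite product of fields. By E3, $D$ gives one of the factors. Clearing the denominator of the corresponding idempotent yields $\sigma\in S$ which has non-zero image in $D$ and annihilates the kernel of $S\to D$.

Let $I_j=(\xi_1^a,\dots,\xi_j^a)S$, with $I_0=0$. The space $\mathcal X_j$ is the sphere bundle of $L_j^{\oplus a}$ over $\mathcal X_{j-1}$. Its Gysin sequence is an exact sequence of $S$-modules

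$$H_{j-1}\xrightarrow{\ \xi_j^a\ }H_{j-1}\longrightarrow H_j\xrightarrow{\ \partial\ }H_{j-1}\xrightarrow{\ \xi_j^a\ }H_{j-1}.$$

In particular $\rho_j(I_j)=0$. Define $r_0=0$ and $r_j=3r_{j-1}+1$. We prove by induction that

$$\sigma^{r_j}\ker\rho_j\subseteq I_j\qquad\text{and}\qquad\sigma^{r_j}H_j\subseteq\rho_j(S). \tag{8}$$

Both statements hold for $j=0$. Assume them for $j-1$, and write $r=r_{j-1}$ and $\rho=\rho_{j-1}$.

If $\rho_j(z)=0$, then $\rho(z)=\xi_j^at$ for some $t\in H_{j-1}$. Write $\sigma^rt=\rho(s)$. Then $\sigma^rz-\xi_j^as\in\ker\rho$, and so $\sigma^{2r}z\in I_j$. This gives the first statement.

Now let $t\in H_j$, and write $\sigma^r\partial t=\rho(s)$. Since $\xi_j^a\partial t=0$, we have $\sigma^r\xi_j^as\in I_{j-1}$. The elements $\xi_1^a,\dots,\xi_j^a$ form a regular sequence in $D$, so the image of $\sigma^rs$ lies in $I_{j-1}D$. By the choice of $\sigma$, it follows that $\sigma^{r+1}s\in I_{j-1}$. Hence $\partial(\sigma^{2r+1}t)=\rho(\sigma^{r+1}s)=0$. Thus $\sigma^{2r+1}t$ comes from $H_{j-1}$, and $\sigma^{3r+1}t\in\rho_j(S)$.

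This proves (8). Take $\theta_0=\sigma^{r_\ell}$. □

**Theorem 4.4.** *For fixed $\ell\ge1$, the hypothesis of Theorem 4.1 holds with $K=\ell n-o(n)$. Consequently $N(n,\ell)=(\ell+1)n-o(n)$ as $n\to\infty$.*

**Proof:** Fix an integer $p_0\ge3$. For large $n$, choose $e$ so that $p_0\le n/2^{e+1}<2p_0$. Put $p=\lfloor n/2^{e+1}\rfloor$, and define $a$ and $J$ as in Theorem 4.2. Then

$$2a\le n\qquad\text{and}\qquad 2J\ge\ell n(1-2/p_0).$$

Suppose $Y_1,\dots,Y_{2J}$ admit no $A$ of rank $\ell$ with every $\det(AY_j)=0$. Identify each $\Sigma_i$ with the unit sphere of $R^{2a}\subseteq R^n$. A point of $\Sigma_1\times\dots\times\Sigma_\ell$ is then a matrix $A$ with unit rows, and $G$ acts by changing the signs of rows.

Send $A$ to the $J$ complex numbers $\det(AY_{2j-1})+\sqrt{-1}\,\det(AY_{2j})$, together with the inner products of distinct rows. This is an equivariant map into

$$(L_1\otimes\dots\otimes L_\ell)^{\oplus J}\ \oplus\ \bigoplus_{i<k}L_i\otimes L_k.$$

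It has no zero, because a zero would have orthonormal rows and make every determinant vanish. The associated bundle over $\mathcal X_\ell$ therefore has a nowhere zero section, and its Euler class vanishes. That is,

$$\rho_\ell\Big(\eta^J\prod_{i<k}F(\xi_i,\xi_k)\Big)=0,\qquad\text{where }\eta=e(L_1\otimes\dots\otimes L_\ell).$$

In $D$ we have $\eta\equiv\sum_i\xi_i$ and $F(\xi_i,\xi_k)\equiv\xi_i+\xi_k$ modulo $\mathfrak m^2$. Since $D$ is a domain, the image $\theta$ of $\theta_0\prod_{i<k}F(\xi_i,\xi_k)$ is non-zero. It does not depend on $n$. Theorem 4.3 gives $\theta\eta^J\in(\xi_1^a,\dots,\xi_\ell^a)D$. As $n\to\infty$, $p$ takes only finitely many values and $e\to\infty$, so this contradicts Theorem 4.2 for large $n$.

Hence $K=2J$ is allowed for all large $n$. Since $p_0$ was arbitrary, the first assertion follows. The second follows from Theorems 4.1 and 3.4. □

The first assertion of Theorem 4.4 is the bound on real rank condensers mentioned in Section 1.

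## 5. Convergence results

The first result is the counterpart of Theorem 5.1 of Dennis et al. (2004).

**Theorem 5.1.** *Either the sequence $\{z^{(k)}\}$ is infinite, or $f$ is unbounded below on the points added to the filter.*

**Proof:** Suppose infinitely many points are added for one value of $k$. By (3), their violations lie in $[0,h(x^{(0)})]$. Hence an infinite subsequence consists either of feasible points, or of infeasible points whose violations differ by less than $\tau^{(k)}$. A point once added remains in the filter or is dominated by a filter point. No member of the subsequence was envelope filtered when it was added, so $f$ falls by more than $\epsilon^{(k)}$ from each member to the next. □

**Theorem 5.2.** *Let the frame be $\ell$-universal, and let $z^*$ be a cluster point of $\{z^{(k)}\}$ at which $f$ is strictly differentiable.*

(i) *If $z^*$ is feasible and the active constraint gradients span a space of dimension at most $\ell$, then $z^*$ is a Fritz John point of (2). It is a Karush-Kuhn-Tucker point if the Mangasarian-Fromovitz constraint qualification also holds.*

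(ii) *If $z^*$ is infeasible and $\ell\ge1$, then no $v$ satisfies both $v^T\nabla f(z^*)<0$ and $v^T\nabla h(z^*)<0$.*

**Proof:** Pass to a subsequence converging to $z^*$, and omit the superscript $k$ from $z$, $\delta$, $\epsilon$ and $\tau$. Every $b$ in the final set $\mathcal B$ at $z$ satisfies

$$f(z+\delta b)+\epsilon\ge f(z). \tag{9}$$

Otherwise, by (3), the filter point which envelope filters $z+\delta b$ would dominate $z$.

Put $g=\nabla f(z^*)$. In case (i), suppose some $v$ has $g^Tv<0$ and $v^T\nabla c_i(z^*)<0$ for every active $i$. These gradients and $g$ lie in the row space of a matrix of rank $m$. By (4), some $u$ in the base of an arm satisfies the same strict inequalities. Choose points $u_k\to u$ from those examined on that arm in Step 3.

The constraints are continuously differentiable and $\tau/\delta\to0$. Hence for large $k$ we have $c_i(z+\delta u_k)\le c_i(z)-\tau$ for active $i$, and $c_i(z+\delta u_k)<0$ for inactive $i$. It follows that

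$$h(z+\delta u_k)\le\|[c(z)-\tau]_+\|_2\le[h(z)-\tau]_+.$$

The last inequality is Theorem 4.2 of Dennis et al. (2004). It holds because, if $y=[c(z)-\tau]_+$ is non-zero, then $y+\tau y/\|y\|_2\le[c(z)]_+$ componentwise.

Thus $u_k$ is admissible, and some $b_k\in\mathcal B$ has $g^Tb_k\le g^Tu_k$. The $b_k$ are bounded, so (9) and strict differentiability give $\liminf g^Tb_k\ge0$. This contradicts $g^Tu<0$. Hence no such $v$ exists, and Gordan's theorem gives the Fritz John conditions. The constraint qualification excludes a zero multiplier for $f$.

In case (ii), $h$ is continuously differentiable near $z^*$. The same argument applies with $\nabla h(z^*)$ in place of the active gradients, since $u^T\nabla h(z^*)<0$ makes $u_k$ admissible for large $k$. □

The hypothesis on the frame cannot be weakened.

**Theorem 5.3.** *If the frame is not $\ell$-universal, then there is a linear program with $\ell$ linearly independent constraints on which the algorithm remains forever at a feasible starting point which is not a Karush-Kuhn-Tucker point.*

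**Proof:** There are $A$ and $g$ such that $g^Tu\ge0$ on every $C_j\cap T(A)$, but not on all of $T(A)$. Minimize $g^Tx$ subject to $Ax\le0$, starting at the origin. The origin is not a Karush-Kuhn-Tucker point. Each admissible $b$ lies in some $C_j\cap T(A)$, so every point tested in Step 4 is envelope filtered. □

## 6. Summary

Alignment with the constraint gradients can be replaced by bending within a fixed frame, provided the arms have as many parameters as there are independent active constraints. For one constraint, $2n-1$ arcs are necessary and sufficient. For $\ell<n$ constraints, $(\ell+1)(n-\ell)+1$ arms suffice, and this is asymptotically optimal for each fixed $\ell$. With such a frame the filter algorithm has the stationarity properties of Theorem 5.2 without estimating any gradient.

The exact value of $N(n,\ell)$ has been determined only in the cases of Corollary 4.1, which include every $n\le5$. The lower bounds concern frames chosen in advance, and do not apply to arms selected after sampling the constraints. Finally, the construction uses closely spaced points on a generic curve, and gives no estimate of how well conditioned the frame is. It remains open whether a comparable number of arms can guarantee a descent direction whose quality is polynomial in $1/n$.
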